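\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\st}{\,:\,}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\tD}{\widetilde{D}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
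\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Gamma-convergence of adversarial training\\ for general losses and data on manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the first-order Gamma-limit of adversarial training over all Borel predictors as the adversarial budget vanishes.
The data have finitely many labels and bounded, compactly supported $BV$ densities on a $C^1$ submanifold of a finite-dimensional normed space. Attacks may leave the manifold.
The set of loss vectors is closed, and it is bounded unless all conditional label probabilities are bounded away from zero.
If the data are full-dimensional or the norm is Euclidean, nothing more is required of the loss.
For arbitrary manifolds and norms we treat finite, convex polyhedral, and convex mean-eliciting losses.
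The limit is explicit and, when it is not identically infinite, yields a selection principle without a source condition.
It differs from the expected gradient penalty in two ways. Jumps of the densities create a layer of compromise predictions, and non-Euclidean attacks create a bulk energy which depends on the Chebyshev radii of subsets of the tangent spaces.
As applications, we show that binary adversarial training need not select the Bayes classifier of least adversarial perimeter, and that gradient regularization can overestimate the cost of robustness by an arbitrarily large factor for smooth data on a subspace.
\end{abstract}

\tableofcontents

\section{Introduction}

Small perturbations of an input can change the output of an otherwise accurate classifier \cite{Sze}.
The standard remedy is the adversarial training of Madry et al.\ \cite{Mad}.
For a distribution $\mu$ of inputs $x\in\R^N$ and labels $y$, a loss $\ell$, and a budget $\eps>0$, its non-parametric form is
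\begin{equation}\label{eq:AT}
R(\eps):=\inf_u\ \E_{(x,y)\sim\mu}\Big[\sup_{\norm{x'-x}<\eps}\ell(u(x'),y)\Big].
\end{equation}
We write $R(0)$ for the Bayes risk.
A Taylor expansion suggests that for small budgets \eqref{eq:AT} behaves like
\begin{equation}\label{eq:GR}
R^{\mathrm{grad}}(\eps):=\inf_{u\in C^1}\ \E_{(x,y)\sim\mu}\big[\ell(u(x),y)+\eps\norm{\nabla_x\ell(u(x),y)}_*\big],
\end{equation}
where $\norm{\cdot}_*$ is the dual norm; see Finlay and Oberman \cite{FO}.
Expansions of this type are rigorous for smooth parametric families \cite{BDOW,GG}.
Minimizers of \eqref{eq:AT}, however, may vary on the scale $\eps$, where the expansion does not apply.
So it does not tell us how fast $R(\eps)$ grows, or which Bayes predictor is selected as $\eps\to0$.

Most of what is known about these questions concerns two classes and the $0$-$1$ loss.
Bungert, Garc\'ia Trillos, and Murray \cite{BGM} wrote \eqref{eq:AT} in this case as the standard risk plus a nonlocal perimeter of Minkowski type.
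Bungert and Stinson \cite{BS}, whose work is our starting point, found the Gamma-limit of this perimeter for $BV$ densities; see \cite{CLL} for the unweighted case.
They deduced that adversarial training selects a Bayes classifier of least limiting perimeter, provided that a source condition holds.
They left open whether the rescaled adversarial risk Gamma-converges to this perimeter in general, and noted that it might not.

Later work on the binary problem gave Hausdorff convergence of minimizers \cite{MM}, rates for non-degenerate densities \cite{MMS}, and a link to mean curvature flow \cite{BLS}.
Lunk et al.\ \cite{LKGB} proved a selection principle for two-layer networks trained with a nonlocal total variation penalty, for continuous densities on a domain.
They describe the extension to adversarial training with a general loss as challenging. They expect the gradient penalty in \eqref{eq:GR} as its regularizer, with reference to \cite{FO} and to \cite{Sie}, which we have not been able to consult.
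Another line of work stresses that data lie on low-dimensional sets which the adversary is free to leave \cite{KH,Zha}.

In this paper we compute the Gamma-limit of the excess adversarial risk divided by $\eps$, for finitely many labels and bounded, compactly supported $BV$ densities $\rho_y$ on a submanifold $M$.
The loss has a closed set of loss vectors, and may be unbounded only if the labels are uniformly noisy.
If $M$ is open or the norm is Euclidean, the loss is otherwise arbitrary.
In the remaining cases we need a structural assumption, which holds for the deterministic and randomized $0$-$1$ losses, least squares, and cross-entropy.
The limit is finite only on Bayes predictors and has the form
\[
\int_M\Phi\de\H^d+(\text{Cantor part})+2\int_{\text{jump set}}\beta\,\norm{\nu}_x\de\H^{d-1}.
\]
The surface density $\beta$ is the cost of the best constant prediction in a layer of width $2\eps$.
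The bulk density $\Phi$ is the gain of an adversary who splits the data into packets with the same Bayes prediction and moves each packet to a single point of the ambient space.

For full-dimensional data without jumps, the limit is the gradient penalty. This confirms the expectation above in the non-parametric setting.
Neither restriction can be dropped: in general $R(\eps)$ and $R^{\mathrm{grad}}(\eps)$ differ at first order.
In the setting of \cite{BS}, the limit is an isotropic weighted perimeter, which in general differs from the anisotropic one found there.
It follows that their source condition is unnecessary for continuous densities, and that their conclusion can fail without it for discontinuous ones.

We estimate energy densities pointwise, following the blow-up method of Fonseca and M\"uller \cite{FM}, and use Alberti's rank-one theorem \cite{Alb} for the Cantor part.
The packets are an infinitesimal version of the attacks in the dual formulations of \cite{GJK,FN}.
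The main difficulty is the upper bound. A recovery sequence must control the standard risk up to $o(\eps)$, and it cannot be obtained by mollification when the loss is not convex.
We use a nearest-neighbor rule based on random points at a scale slightly below $\eps$, and correct it near jumps and off the manifold.
Averaging over discretizations is a familiar device for free discontinuity problems \cite{Cha}, and optimizing over normal directions is familiar from low-dimensional energies \cite{BBS}.

Section~\ref{sec:setup} contains the assumptions and the main results.
Section~\ref{sec:proof} proves compactness and the two Gamma-convergence inequalities.
Section~\ref{sec:appl} treats gradient regularization, binary classification, and the effect of the ambient norm.

\section{Setup and main results}\label{sec:setup}

\subsection{Notation}

\paragraph{Norms and vectors}
We fix a norm $\norm{\cdot}$ on $\R^N$, with open balls $B(x,\eps)$, and write $|\cdot|$ for Euclidean norms.
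The set $M\subset\R^N$ is an embedded $C^1$ submanifold without boundary, of dimension $1\le d\le N$. Open sets are allowed.
For $\xi\in T_xM$ we put
\[
\norm{\xi}_x:=\max\{\xi\cdot h\st h\in T_xM,\ \norm{h}\le1\}.
\]
Labels are $y\in\{1,\dots,K\}$.
We write $\R^K_+:=[0,\infty)^K$, $\one:=(1,\dots,1)$, and $p\odot a:=(p_ya_y)_y$.
Inequalities, positive parts, and truncations of vectors are componentwise, and $0\cdot\infty=0$.

\paragraph{Losses and predictors}
A prediction $t$ enters \eqref{eq:AT} only through its loss vector $(\ell(t,y))_y$.
We therefore describe the loss by the set $\Lambda\subset\R^K_+$ of its loss vectors. A \emph{predictor} is a Borel map $v:\R^N\to\Lambda$, to be read as $v_y(x)=\ell(u(x),y)$.
We set
\[
S:=\Lambda+\R^K_+,\qquad L(p):=\inf_{a\in\Lambda}p\cdot a\quad\text{for }p\in\R^K_+,
\]
and call $a\in\Lambda$ \emph{optimal for $p$} if $p\cdot a=L(p)$.
The function $L$ is positively homogeneous and superadditive.

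\paragraph{Functions of bounded variation}
The space $BV(M)$ is defined through charts, and we follow \cite{AFP}.
The approximate limit of $f$ is $\tilde f$. The jump set is $J_f$, with unit normal $\nu\in T_xM$ and traces $f^\pm$ on its two sides.
We write $Df=\nabla f\,\H^d+D^cf+D^jf$, with diffuse part $\tD f:=Df-D^jf$ and singular part $D^sf:=D^cf+D^jf$.
We use the chain rule \cite[Theorem 3.96]{AFP}, the fact that $\tD f$ vanishes on $\{\tilde f=0\}$ \cite[Proposition 3.92]{AFP}, and Alberti's theorem that $Df/|Df|$ has rank one $|D^sf|$-almost everywhere \cite{Alb}.

\subsection{Main results}

\begin{assumption}\label{as:data}
The measure $\mu(\cdot\times\{y\})$ has density $\rho_y$ with respect to $\H^d$ on $M$, where $\rho\in BV(M;\R^K_+)$ is bounded and has compact support in $M$.
The set $\Lambda$ is non-empty and closed.
Moreover, either $\Lambda$ is bounded, or there is $c>0$ with $\rho_y\ge c|\rho|_1$ for all $y$.
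\end{assumption}

We call the two alternatives the bounded case and the noisy case.
In both, the total density may vanish, so the data may occupy any bounded Lipschitz subdomain with closure in $M$.
We have $R(0)=\int_ML(\rho)\de\H^d$, and $v$ is a \emph{Bayes predictor} if $v(x)$ is optimal for $\rho(x)$ at almost every $x\in M$.
We study
\begin{equation}\label{eq:Jeps}
J_\eps(v):=\frac1\eps\Big(\sum_y\int_M\rho_y(x)\sup_{B(x,\eps)}v_y\de\H^d(x)-R(0)\Big).
\end{equation}
Convergence $v_\eps\to v$ means convergence of the losses in $L^1(\mu)$, that is, $\rho\odot v_\eps\to\rho\odot v$ in $L^1(M)$.
Limits $\eps\to0$ are taken along an arbitrary sequence.

\begin{theorem}\label{thm:compact}
Let Assumption~\ref{as:data} hold and let $\limsup_{\eps\to0}J_\eps(v_\eps)<\infty$.
Then a subsequence of $(v_\eps)$ converges to a Bayes predictor $v$ with $\rho\odot v\in BV(M;\R^K)$.
\end{theorem}

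Let $v$ be such a predictor, and put
\[
q:=\rho\odot v,\qquad U:=(\rho,q)\in BV(M;\R^{2K}).
\]
Where $U$ has an approximate limit, let $\tilde v_y:=\tilde q_y/\tilde\rho_y$ if $\tilde\rho_y>0$, and $\tilde v_y:=0$ otherwise.
We define the measure
\[
\rho_y\tD v_y:=\tD q_y-\tilde v_y\tD\rho_y=\rho_y\nabla v_y\,\H^d+\rho_yD^cv_y.
\]
Here $\nabla v_y$ is the approximate gradient of $v_y$ on $\{\rho_y>0\}$ and is zero elsewhere, and $\rho_yD^cv_y$ denotes the singular part.

The \emph{surface density} on $J_U$ is
\begin{equation}\label{eq:beta}
\beta:=\inf_{a\in\Lambda}\ \sum_y\Big[(\rho_y^-a_y-q_y^-)_++(\rho_y^+a_y-q_y^+)_+\Big].
\end{equation}
If $v$ has traces, the sum equals $\rho^-\cdot(a-v^-)_++\rho^+\cdot(a-v^+)_+$.

A \emph{packet} at $x\in M$ consists of a vector $p\in\R^K_+$ for which $v(x)$ is optimal, and of points $h_1,\dots,h_K\in T_xM$ which lie in a closed $\norm{\cdot}$-ball of radius one.
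The center of this ball may be any point of $\R^N$.
The \emph{bulk density} is
\begin{equation}\label{eq:Phi}
\Phi(x):=\sup\Big\{\sum_j\sum_yp^j_y\,\nabla v_y(x)\cdot h^j_y\st (p^j,h^j)\text{ finitely many packets at }x,\ \sum_jp^j=\rho(x)\Big\}.
\end{equation}
It should be compared with the tangential gradient penalty
\[
\Phi_0(x):=\sum_y\rho_y(x)\norm{\nabla v_y(x)}_x.
\]
Lemma~\ref{lem:Phi} shows that $\Phi_0\le\Phi\le2\Phi_0$.
The limit functional is
\begin{equation}\label{eq:J}
J(v):=\int_M\Phi\de\H^d+\sum_y\int_M\norm{\rho_yD^cv_y}_x+2\int_{J_U}\beta\,\norm{\nu}_x\de\H^{d-1}
\end{equation}
for Bayes predictors with $q\in BV(M;\R^K)$, and $J(v):=\infty$ for all other predictors.
The middle integral is the total variation with respect to $\norm{\cdot}_x$.

\begin{assumption}\label{as:loss}
At least one of the following holds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item For every $x\in\supp\rho$ there is a linear projection of norm one from $(\R^N,\norm{\cdot})$ onto $T_xM$.
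\item The set $\Lambda$ is finite.
\item The set $S$ is a convex polyhedron.
\item The set $S$ is convex and the loss elicits a mean: there are $\phi_1,\dots,\phi_K\in\R^m$ and $\pi:\Lambda\to\R^m$ such that $a$ is optimal for $p\ne0$ if and only if $\pi(a)=\sum_yp_y\phi_y/|p|_1$.
\end{enumerate}
\end{assumption}

Condition (a) does not involve the loss. It holds if $d=N$, if $d=1$, or if the norm is Euclidean.
Condition (b) covers deterministic classifiers with any cost matrix.
Condition (c) covers randomized classifiers, and convex piecewise affine losses on a box.
Condition (d) covers least squares with targets $\phi_y$ and predictions in their convex hull.
It also covers cross-entropy, for which $\Lambda=\{a\st\sum_ye^{-a_y}=1\}$ is unbounded, so that Assumption~\ref{as:data} requires the noisy case.

\begin{theorem}\label{thm:gamma}
Under Assumptions~\ref{as:data} and~\ref{as:loss}, we have $J_\eps\overset{\Gamma}{\longrightarrow}J$ as $\eps\to0$.
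\end{theorem}

Since $\inf J_\eps=(R(\eps)-R(0))/\eps$, the two theorems and the fundamental theorem of Gamma-convergence \cite{Bra} give the following answer to our two questions.

\begin{theorem}[Asymptotics of adversarial training]\label{thm:AT}
Under Assumptions~\ref{as:data} and~\ref{as:loss},
\[
\lim_{\eps\to0}\frac{R(\eps)-R(0)}{\eps}=\min J\in[0,\infty].
\]
If $\min J<\infty$, then every sequence of predictors with adversarial risk $R(\eps)+o(\eps)$ is precompact, and its limit points are Bayes predictors which minimize $J$.
\end{theorem}

\begin{example}\label{ex:jump}
Let $M=\R$, let the labels be $0$ and $1$ with $\rho_0=\frac12\chi_{(-1,0)}$ and $\rho_1=\frac12\chi_{(0,1)}$, and let $\ell(t,y)=(t-y)^2$ for $t\in[0,1]$.
At the origin $\beta=\min_t\frac12(t^2+(1-t)^2)=\frac14$, so $R(\eps)=\eps/2+o(\eps)$.
This value is achieved by predicting $\frac12$ on $[-\eps,\eps]$.
The Bayes predictor itself has adversarial risk $\eps$.
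On the other hand, steep monotone transitions with $u(0)=\frac12$ show that $R^{\mathrm{grad}}(\eps)\le\eps/4$.
\end{example}

\begin{example}\label{ex:plane}
Let $M=\{x_1+x_2+x_3=0\}$ in $\R^3$ with the maximum norm.
Let $\rho_y(x)=m(x)(\frac13+x_y)$, where $m$ is a smooth probability density supported in $\{\norm{x}\le\frac16\}$, and take the cross-entropy loss.
Then $\rho_y\nabla v_y$ acts on $M$ as $-m$ times the $y$-th coordinate, and $\Phi_0=3m$.
All packets have $p$ proportional to $\rho$.
After a translation along $M$, the center of a packet is $t\one$, and the largest value of a coordinate on $M\cap\overline{B(t\one,1)}$ is $\min\{1+t,2-2t\}$.
This is maximal for $t=\frac13$, so by symmetry $\Phi=4m$.
Thus $R(\eps)=R(0)+4\eps+o(\eps)$, whereas the tangential gradient penalty equals $3$.
\end{example}

\begin{remark}
Under Assumption~\ref{as:data} alone we prove the liminf inequality with $\Phi_0$ in place of $\Phi$, and the limsup inequality with $2\Phi_0$ in place of $\Phi$.
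So the jump and Cantor terms need no further assumption.
We do not identify the bulk term when Assumption~\ref{as:loss} fails.
\end{remark}

\subsection{Auxiliary definitions and properties of the densities}\label{ssec:aux}

In the bounded case let $\bar\ell$ be a bound for all coordinates of $\Lambda$.
In the noisy case fix $a^*\in\Lambda$ and put $\bar\ell:=|a^*|_\infty/c$, so that $L(\rho)\le\bar\ell\rho_y$ for all $y$.
In both cases we may assume, without changing $q$, that a Bayes predictor satisfies $v_y\le\bar\ell$ everywhere.
For the rest of this section, $v$ is a Bayes predictor with $q\in BV$.
For $x,x'\in M$ we have
\begin{equation}\label{eq:product}
\rho_y(x)\big(v_y(x')-v_y(x)\big)=q_y(x')-q_y(x)-v_y(x')\big(\rho_y(x')-\rho_y(x)\big),
\end{equation}
and hence
\begin{equation}\label{eq:crude}
\rho_y(x)|v_y(x')-v_y(x)|\le C\Delta(x,x'),\qquad\text{where }\Delta(x,x'):=|U(x')-U(x)|.
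\end{equation}

\begin{lemma}\label{lem:Phi}
Let Assumption~\ref{as:data} hold.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item At almost every $x$, the sum in \eqref{eq:Phi} is unchanged if the points of a packet are translated by a common vector of $T_xM$.
\item The function $\Phi$ is measurable, and $\Phi_0\le\Phi\le2\Phi_0$ almost everywhere. In case (a), $\Phi=\Phi_0$. In case (b), $\rho_y\tD v_y=0$.
\item At each point of $J_U$ there are $a^\pm\in\Lambda\cap[0,\bar\ell]^K$ which are optimal for $\rho^\pm$ and satisfy $\rho^\pm\odot a^\pm=q^\pm$. In particular, $\beta\le C|U^+-U^-|$.
\end{enumerate}
\end{lemma}

\begin{proof}
At almost every $x$, all $v_y$ with $\rho_y(x)>0$ are approximately differentiable.
If $p\le\rho(x)$ and $v(x)$ is optimal for $p$, then $p\cdot v$ attains its minimum at $x$.
Thus $\sum_yp_y\nabla v_y(x)=0$, which proves (i).

A single packet centered at the origin gives $\Phi\ge\Phi_0$.
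By (i) we may take $h^j_1=0$. Then $\norm{h^j_y}\le2$, and so $\Phi\le2\Phi_0$.
By Carath\'eodory's theorem $K+1$ packets suffice. With these normalizations $\Phi$ is an upper semicontinuous function of $(T_xM,\rho,v,\nabla v)$, and so it is measurable.
In case (a), subtracting the projection of the center from each $h^j_y$ gives $\norm{h^j_y}\le1$.
In case (b), $\tilde v_y$ takes finitely many values $t$, and $\tD(q_y-t\rho_y)$ vanishes on $\{\tilde v_y=t\}$ because $\tilde q_y-t\tilde\rho_y=0$ there.

For (iii), take points $x_k$ such that $v(x_k)$ is optimal for $\rho(x_k)$ and $U(x_k)\to U^\pm$, and let $a^\pm$ be a limit point of $v(x_k)$.
The bound follows by inserting $a^-$ in \eqref{eq:beta}.
\end{proof}

Let $\J$ be the measure on $M$ defined by the three terms of \eqref{eq:J}.
Fix a compact neighborhood $M'$ of $\supp\rho$ in $M$ and put $\lambda:=\H^d|_{M'}+|D^sU|$.
Both $DU$ and $\J$ are absolutely continuous with respect to $\lambda$.
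For $x_0\in\supp\rho$, we write $B_r$ for the intersection of $M$ with the closed Euclidean ball of radius $r$ about $x_0$.

\paragraph{Local coordinates}
We translate $x_0$ to the origin and put $V:=T_{x_0}M$.
Near $x_0$, the manifold is the graph of a $C^1$ map $\gamma:V\to V^\perp$ with $\nabla\gamma(0)=0$.
We use the coordinates given by $x+n\mapsto x+\gamma(x)+n$ for $x\in V$ and $n\in V^\perp$, in which $M$ becomes $V$.
This map has derivative equal to the identity at $x_0$.
So it changes $\norm{\cdot}$-distances and Hausdorff measures near $x_0$ by factors arbitrarily close to one, and it leaves densities of measures at $x_0$ unchanged.

\paragraph{Typical points}
The measures $\H^d$, $|D^cU|$, and $|D^jU|$ are carried by disjoint sets, whose points we call \emph{regular}, \emph{Cantor}, and \emph{jump} points.
Points of the first two kinds are \emph{diffuse}.
By Besicovitch's differentiation theorem, $\lambda$-almost every $x_0$ is a Lebesgue point for the indicators of these sets, for the densities of $DU$ and $\J$, and for $\tilde U$ or $\beta$, as appropriate.
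Together with the facts on $BV$ recalled above, this gives the following properties at $\lambda$-almost every $x_0$. We call such points \emph{typical}.

At a diffuse point, put $U^0=(\rho^0,q^0):=\tilde U(x_0)$ and
\[
I:=\{y\st\rho^0_y>0\},\qquad \xi_y:=\frac{\mathrm d(\rho_y\tD v_y)}{\mathrm d\lambda}(x_0),\qquad f_y:=q_y-\tilde v_y(x_0)\rho_y.
\]
Then, as $r\to0$,
\begin{align}
|D(F\circ U)|(B_r)&=o(\lambda(B_r))&&\text{for smooth $F$ which is constant near }U^0,\label{eq:T1}\\
|D\rho_y|(B_r)&=o(\lambda(B_r))&&\text{for }y\notin I,\label{eq:T2}\\
|Df_y-\xi_y\lambda|(B_r)&=o(\lambda(B_r))&&\text{for all }y,\label{eq:T3}
\end{align}
and $\xi_y=0$ for $y\notin I$.
At a regular point, moreover, $|D^sU|(B_r)=o(r^d)$, $U(x_0)=U^0$, $\xi_y=\rho^0_y\nabla v_y(x_0)$, the vector $v(x_0)$ is optimal for $\rho^0$, and Lemma~\ref{lem:Phi}(i) applies.
At a Cantor point, the density of $DU$ has the form $\eta\otimes\nu$ with a unit vector $\nu\in V$. In particular, all $\xi_y$ are parallel to $\nu$.

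At a jump point with traces $U^\pm$ and normal $\nu$, there is a $C^1$ function $\psi$ on $V$ with $\psi(x_0)=0$ and $\nabla\psi(x_0)=\nu$ such that $\Gamma:=\{\psi=0\}$ and $W:=U-U^+\chi_{\{\psi>0\}}-U^-\chi_{\{\psi<0\}}$ satisfy
\begin{equation}\label{eq:T4}
\H^{d-1}\big((J_U\triangle\Gamma)\cap B_r\big)+|DW|(B_r)+\int_{\Gamma\cap B_r}\big(|W^+|+|W^-|\big)\de\H^{d-1}=o(r^{d-1}).
\end{equation}

\section{Gamma-convergence and compactness}\label{sec:proof}

Assumption~\ref{as:data} is in force throughout this section.
Theorem~\ref{thm:gamma} follows from Theorems~\ref{thm:liminf} and~\ref{thm:limsup}.

\subsection{Compactness}

Given predictors $v_\eps$, we define on $M$
\[
w_{\eps,y}(x):=\sup_{B(x,\eps)}v_{\eps,y},\qquad e_\eps:=\frac{\rho\cdot w_\eps-L(\rho)}{\eps}\ge0,
\]
so that $J_\eps(v_\eps)=\int_Me_\eps\de\H^d$.
For any $x',x_1,\dots,x_K\in B(x,\eps)$ we have $L(\rho(x))\le\rho(x)\cdot v_\eps(x')$, and therefore
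\begin{equation}\label{eq:basic}
\eps e_\eps(x)\ge\rho(x)\cdot\big(w_\eps(x)-v_\eps(x')\big)\ge\sum_y\rho_y(x)\big(v_{\eps,y}(x_y)-v_{\eps,y}(x')\big)_+.
\end{equation}
The first inequality and the choice of $\bar\ell$ also give
\begin{equation}\label{eq:trunc}
0\le\rho_y(w_{\eps,y}-v_{\eps,y})\le\eps e_\eps,\qquad\rho_y(w_{\eps,y}-\bar\ell)_+\le\eps e_\eps.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
We work on a compact subset of a chart.
Let $g_\eps$ be a mollification of $v_{\eps,y}\wedge\bar\ell$ at the scale $c'\eps$, where $c'$ is so small that $g_\eps(x)$ only depends on values in $B(x,\eps)$.
By \eqref{eq:basic}, $\rho_y(x)$ times the oscillation of $v_{\eps,y}$ on $B(x,\eps)$ is at most $\eps e_\eps(x)$.
Together with \eqref{eq:trunc}, this gives
\[
\rho_y|g_\eps-v_{\eps,y}|\le C\eps e_\eps,\qquad|D(\rho_yg_\eps)|\le\bar\ell\,|D\rho_y|+Ce_\eps\H^d.
\]
We cover $\supp\rho$ by finitely many charts and apply $BV$ compactness.
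Along a subsequence, $\rho\odot v_\eps\to q$ in $L^1$ and almost everywhere, with $q\in BV$.
Since $0\le\rho\cdot v_\eps-L(\rho)\le\eps e_\eps$, we have $\sum_yq_y=L(\rho)$.

The set $\rho(x)\odot\Lambda$ is closed. Indeed, $\Lambda$ is compact in the bounded case, and in the noisy case $\rho(x)$ is either zero or has only positive entries.
By measurable selection, $q=\rho\odot v$ for a predictor $v$, and $v$ is a Bayes predictor.
\end{proof}

\subsection{Liminf bound}

We need two lemmas.
The first extends a decomposition into packets from one value of the density to nearby values, with no change in the Bayes risk.

\begin{lemma}\label{lem:packets}
Let (c) or (d) hold.
Let $\rho^0=\sum_jp^j$ be a finite sum of non-zero vectors of $\R^K_+$ which have a common optimal $a\in\Lambda$.
For $\delta\in(0,1)$ put
\[
\Pi^j(p):=(1-\delta)p^j+\omega_j\big(p-(1-\delta)\rho^0\big),\qquad\omega_j:=|p^j|_1/|\rho^0|_1.
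\]
If $p\in\R^K_+$ is sufficiently close to $\rho^0$ and the infimum $L(p)$ is attained, then
\[
\Pi^j(p)\in\R^K_+,\qquad\sum_j\Pi^j(p)=p,\qquad\sum_jL(\Pi^j(p))=L(p).
\]
\end{lemma}

\begin{proof}
For $p\ge0$ near $\rho^0$, the vector $p-(1-\delta)\rho^0=\delta\rho^0+(p-\rho^0)$ is non-negative. This gives the first two claims.
By superadditivity, it remains to show $\sum_jL(\Pi^j(p))\ge L(p)$.

In case (c), $L$ is the minimum of the linear functions given by the vertices of $S$.
Let $L'$ be the minimum over those vertices which attain $L(\rho^0)$.
For $t\in\{\delta,1\}$ and $p$ near $\rho^0$ we have $L(t\rho^0+p-\rho^0)=tL(\rho^0)+L'(p-\rho^0)$.
Since $\sum_jL(p^j)=L(\rho^0)$, superadditivity gives
\[
\sum_jL(\Pi^j(p))\ge(1-\delta)L(\rho^0)+L(\delta\rho^0+p-\rho^0)=L(p).
\]

In case (d), $\phi$ has the same mean $\pi(a)$ under $\rho^0$ and under each $p^j$.
Thus $\Pi^j(p)-\omega_jp=(1-\delta)(p^j-\omega_j\rho^0)$ has zero mass and zero $\phi$-moment.
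Hence a vector which is optimal for $p$ is optimal for every $\Pi^j(p)$.
\end{proof}

Under Assumption~\ref{as:data}, the infimum $L(\rho(x))$ is always attained.
The second lemma identifies the limits of difference quotients. It is stated in local coordinates.

\begin{lemma}\label{lem:quotient}
Let $v$ be a Bayes predictor with $q\in BV$.
Fix $y$ and $h\in V$, and let $b=F(\rho)$ with $F\in C_c^\infty(\{p\in\R^K\st p_y>0\})$.
Let $g_\eps$ be uniformly bounded functions with $\rho_yg_\eps\to q_y$ in $L^1$.
Then there is $C$ such that for all non-negative $\zeta\in C^1_c$ supported in the chart,
\[
\limsup_{\eps\to0}\Big|\int\zeta b\,\frac{g_\eps(\cdot+\eps h)-g_\eps}{\eps}\de x-\int\zeta\,\frac{\tilde b}{\tilde\rho_y}\,h\cdot\mathrm d(\rho_y\tD v_y)\Big|\le C\int\zeta\de\big(|D^cb|+|D^jU|\big).
\]
\end{lemma}

\begin{proof}
We move the difference quotient onto $\zeta b\in BV$.
It is then the sum of a function which converges in $L^1$ to $-\nabla(\zeta b)\cdot h$ and a function with $L^1$ norm at most $|h|\int\zeta\de|D^sb|$.
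We have $g_\eps\to v_y$ in measure on $\{\rho_y>0\}$, and $\nabla(\zeta b)=0$ almost everywhere on $\{\rho_y=0\}$.
So the first function contributes, in the limit,
\[
-\int v_y\nabla(\zeta b)\cdot h\de x=\int\zeta\,h\cdot\mathrm dD(bv_y)-\int\zeta v_y\nabla b\cdot h\de x.
\]
Here $bv_y=F(\rho)q_y/\rho_y$ is a smooth function of $U$.
The chain rule gives $\tD(bv_y)=\tilde v_y\tD b+(\tilde b/\tilde\rho_y)\,\rho_y\tD v_y$ and $|D^j(bv_y)|+|D^jb|\le C|D^jU|$, which proves the claim.
\end{proof}

\begin{theorem}\label{thm:liminf}
If Assumption~\ref{as:loss} holds and $v_\eps\to v$, then $J(v)\le\liminf_{\eps\to0}J_\eps(v_\eps)$.
Without Assumption~\ref{as:loss}, this holds with $\Phi_0$ in place of $\Phi$.
\end{theorem}

\begin{proof}
We may assume that $J_\eps(v_\eps)$ has a finite limit and that $e_\eps\H^d$ converges weakly to a measure $\sigma$.
By Theorem~\ref{thm:compact}, $v$ is a Bayes predictor with $q\in BV$.
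It suffices to show that $\frac{\mathrm d\sigma}{\mathrm d\lambda}\ge\frac{\mathrm d\J}{\mathrm d\lambda}$ at every typical $x_0\in\supp\rho$ at which the first derivative exists.
We work in local coordinates.
If $\norm{z}<1$, then $x+\eps z$ is an admissible attack on $x$ for all $x$ near $x_0$ and all small $\eps$.

\textbf{Step 1: Tangential attacks at diffuse points.}
Fix $\delta\in(0,1)$ and vectors $h_y\in V$ with $\norm{h_y}<1$.
For $y\in I$ choose $F_y\in C_c^\infty(\{p_y>0\})$ with $0\le F_y(p)\le p_y$ and $F_y=(1-\delta)\rho^0_y$ near $\rho^0$.
Put $g_{\eps,y}:=v_{\eps,y}\wedge\bar\ell$.
By \eqref{eq:basic},
\[
e_\eps(x)\ge\sum_{y\in I}F_y(\rho(x))\,\frac{g_{\eps,y}(x+\eps h_y)-g_{\eps,y}(x)}{\eps}.
\]
Lemma~\ref{lem:quotient} turns this into an inequality between measures near $x_0$.
Its error term has zero density at $x_0$, by \eqref{eq:T1} and because $x_0$ is diffuse.
Thus $\frac{\mathrm d\sigma}{\mathrm d\lambda}(x_0)\ge(1-\delta)\sum_y\xi_y\cdot h_y$, and so
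\[
\frac{\mathrm d\sigma}{\mathrm d\lambda}(x_0)\ge\sum_y\norm{\xi_y}_{x_0}.
\]
This is the required bound at Cantor points.
At regular points the right-hand side is $\Phi_0(x_0)$, which equals $\Phi(x_0)$ in cases (a) and (b).

\textbf{Step 2: Packets at regular points.}
Let (c) or (d) hold. We may assume $\rho^0\ne0$.
Take packets $(p^j,h^j)$ with $p^j\ne0$ and $\sum_jp^j=\rho^0$, and let $z^j$ be their centers.
After an arbitrarily small dilation, $\norm{z^j-h^j_y}<1$.
Fix $y_0\in I$. By Lemma~\ref{lem:Phi}(i) we may assume $h^j_{y_0}=0$.
We may then also set $h^j_y=0$ for $y\notin I$, since $p^j_y=0$ for these labels.

Fix $\delta\in(0,1)$. Let $\chi:\R^K\to[0,1]$ be smooth, equal to one near $\rho^0$, and supported in a neighborhood of $\rho^0$ in which Lemma~\ref{lem:packets} applies and $p_y>(1-\delta/2)\rho^0_y$ for $y\in I$.
Put $b^j:=\chi(\rho)\Pi^j(\rho)$.
There is $\ell'\ge\bar\ell$ such that
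\begin{equation}\label{eq:truncL}
b^j(x)\cdot(a\wedge\ell')\ge L(b^j(x))\qquad\text{for all $x$ and all }a\in\Lambda.
\end{equation}
In the bounded case this is trivial.
In the noisy case $I$ contains all labels, so on $\supp\chi$ the entries of $\Pi^j$ are bounded away from zero and $L\circ\Pi^j$ is bounded.
For large $\ell'$, a single truncated entry of $a$ then already contributes at least $L(b^j(x))$.

Put $g_\eps:=w_\eps\wedge\ell'$. By \eqref{eq:trunc}, $\rho\odot g_\eps\to q$ in $L^1$.
The point $x+\eps z^j$ is an admissible attack on each of the points $x+\eps h^j_y$.
So \eqref{eq:truncL} gives
\[
\sum_yb^j_y(x)\,g_{\eps,y}(x+\eps h^j_y)\ge b^j(x)\cdot\big(v_\eps(x+\eps z^j)\wedge\ell'\big)\ge L(b^j(x)).
\]
By Lemma~\ref{lem:packets}, $\sum_jL(b^j)=\chi(\rho)L(\rho)$ and $\sum_jb^j\cdot g_\eps\le\chi(\rho)\,\rho\cdot w_\eps$.
Therefore
\[
e_\eps(x)\ge\chi(\rho(x))\,e_\eps(x)\ge-\sum_j\sum_{y\in I}b^j_y(x)\,\frac{g_{\eps,y}(x+\eps h^j_y)-g_{\eps,y}(x)}{\eps}.
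\]
We apply Lemma~\ref{lem:quotient}. The error is bounded by $C|D^sU|$, which has zero density at $x_0$. Hence
\[
\frac{\mathrm d\sigma}{\mathrm d\lambda}(x_0)\ge-\sum_j\sum_y\Pi^j_y(\rho^0)\,\nabla v_y(x_0)\cdot h^j_y.
\]
As $\delta\to0$ we have $\Pi^j(\rho^0)\to p^j$.
The class of packets is invariant under $h\mapsto-h$, so $\frac{\mathrm d\sigma}{\mathrm d\lambda}(x_0)\ge\Phi(x_0)$.

\textbf{Step 3: Jump points.}
Fix $h\in V$ with $0<\norm{h}<1$.
Along a subsequence, $\rho\odot v_\eps\to q$ in $L^1$ on almost every line $t\mapsto x+th$ in the chart.
On almost every such line $U$ is a $BV$ function of $t$, its jumps are the points of $J_U$ on the line, and its one-sided limits there are the traces of $U$ \cite[Theorem 3.108]{AFP}.

Consider a jump on such a line, say at $t=0$, with one-sided limits $U^\pm$.
Given $\delta\in(0,1)$, let $\tau$ be so small that $\rho(t)\ge(1-\delta)\rho^\pm$ for almost every $t$ with $0<\pm t<2\tau$.
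For $t\in(-\eps,\eps)$ put $a_k:=v_\eps(t+2k\eps)$.
We apply \eqref{eq:basic} at the midpoints of this chain. For almost every $t$ and $1\le k\le\tau/(2\eps)$, it gives
\[
\eps\,e_\eps\big(t\pm(2k-1)\eps\big)\ge(1-\delta)\,\rho^\pm\cdot\big(a_{\pm(k-1)}-a_{\pm k}\big)_+.
\]
Summing up to $n\le\tau/(2\eps)$ and using $a_0$ as a competitor in \eqref{eq:beta}, we get
\[
\eps\sum_\pm\sum_{k=1}^ne_\eps\big(t\pm(2k-1)\eps\big)
\ge(1-\delta)\sum_\pm\rho^\pm\cdot(a_0-a_{\pm n})_+
\ge(1-\delta)\Big(\beta-\sum_\pm|\rho^\pm\odot a_{\pm n}-q^\pm|_1\Big).
\]
We integrate over $t\in(-\eps,\eps)$, divide by $\eps$, and average over $n$. This yields
\[
\liminf_{\eps\to0}\int_{-\tau}^\tau e_\eps\de t\ge2(1-\delta)\Big(\beta-\sum_\pm\frac1\tau\int_{\{0<\pm t<\tau\}}|\rho^\pm\odot v(t)-q^\pm|_1\de t\Big).
\]
The last integrand is at most $C|U(t)-U^\pm|$, so its averages vanish as $\tau\to0$.
Thus each jump contributes at least $2\beta$ in an arbitrarily short interval.
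We sum over the jumps on each line and integrate over the lines. By Fatou's lemma and the area formula, for $r'<r$ and small $r$,
\[
\sigma(B_r)\ge(2-o(1))\int_{J_U\cap B_{r'}}\beta\,|\nu\cdot h|\de\H^{d-1},
\]
where $o(1)\to0$ as $r\to0$.
Letting $r'\uparrow r$, then $r\to0$, and taking the supremum over $h$ gives the required bound at $x_0$.
\end{proof}

\subsection{Limsup bound}

\begin{theorem}\label{thm:limsup}
If Assumption~\ref{as:loss} holds, then for every predictor $v$ there are predictors $v_\eps\to v$ with $\limsup_{\eps\to0}J_\eps(v_\eps)\le J(v)$.
Without Assumption~\ref{as:loss}, this holds with $2\Phi_0$ in place of $\Phi$.
\end{theorem}

We may assume that $v$ is a Bayes predictor with $q\in BV$.
For the second statement, we replace $\Phi$ by $2\Phi_0$ in the definition of $\J$.
The construction has three parts.
\begin{enumerate}[itemsep=0pt]
\item We evaluate $v$ only at random points with spacing $\theta\eps$. A supremum over an attack ball is then controlled by an average.
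\item Near each typical point, we extend these values to the ambient space in a way adapted to the type of the point.
\item We patch the local constructions by a covering argument and let $\theta\to0$.
\end{enumerate}

Fix $\theta\in(0,1)$.
Constants $C$ do not depend on $\theta$ or $x_0$, while constants $C'$ may.
Let $\{c_k\}$ be a maximal $\theta\eps$-separated subset of $M'$ for the Euclidean distance.
Let $X_k$ be independent random points, uniformly distributed in $M\cap\{|x-c_k|\le\theta\eps\}$.
For $x\in\R^N$ put $X(x):=X_k$, where $c_k$ is the first among the points nearest to $x$.
Then $|X(x)-x|\le2\theta\eps$ on $M'$.

In every construction below, the values on $B(x,\eps)$ for $x\in M'$ involve only samples with $|X_k-x|\le C_0\eps$, where $C_0$ depends only on the norm.
For a Borel function $E\ge0$ on $M\times M$, which may depend on $\eps$, and a compact set $Z\subset M'$, we define
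\[
E^*(x):=\max_{k\st|X_k-x|\le C_0\eps}E(x,X_k),\qquad
[E](Z):=\limsup_{\eps\to0}\frac{1}{\eps^{d+1}}\int_Z\int_{M\cap\{|x'-x|\le C_0\eps\}}E(x,x')\de\H^d(x')\de\H^d(x).
\]
The densities of the $X_k$ add up to at most $C(\theta\eps)^{-d}$.
Bounding the maximum by a sum, we obtain
\begin{equation}\label{eq:sample}
\limsup_{\eps\to0}\frac1\eps\,\E\int_ZE^*\de\H^d\le C\theta^{-d}[E](Z).
\end{equation}
The translation estimate for $BV$ functions gives
\begin{equation}\label{eq:transl}
[E](Z)\le C|Df|(Z)\qquad\text{for }E(x,x')=|f(x')-f(x)|,\quad f\in BV.
\end{equation}
We call $E$ \emph{negligible} at $x_0$ if $[E](B_r)=o(\lambda(B_r))$.
We will choose $r$ after $\theta$, so the factor $\theta^{-d}$ in \eqref{eq:sample} does no harm for negligible errors.

\begin{lemma}\label{lem:linear}
At a typical diffuse point, the function
\[
E(x,x'):=\big|\rho_y(x)\big(v_y(x')-v_y(x)\big)-\big(f_y(x')-f_y(x)\big)\big|
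\]
is negligible for every $y$.
\end{lemma}

\begin{proof}
By \eqref{eq:product}, $E(x,x')=|v_y(x')-\tilde v_y(x_0)|\,|\rho_y(x')-\rho_y(x)|$.
For $y\notin I$ the claim follows from \eqref{eq:T2} and \eqref{eq:transl}.

For $y\in I$ we have $\rho^0_y|v_y(x')-\tilde v_y(x_0)|\le C|U(x')-U^0|$.
Let $F:\R^{2K}\to[0,1]$ be smooth, equal to zero near $U^0$, and equal to one outside the ball of radius $\delta$ about $U^0$.
With $b:=F\circ U$ we get
\begin{align*}
E(x,x')&\le\big(C\delta/\rho^0_y+\bar\ell\,b(x')\big)\,|\rho_y(x')-\rho_y(x)|\\
&\le(C\delta/\rho^0_y)\,\Delta(x,x')+C|(b\rho_y)(x')-(b\rho_y)(x)|+C|b(x')-b(x)|.
\end{align*}
The last two terms are negligible by \eqref{eq:T1} and \eqref{eq:transl}.
Since $[\Delta](B_r)\le C|DU|(B_r)=O(\lambda(B_r))$ and $\delta$ is arbitrary, the claim follows.
\end{proof}

The next lemma provides the correction in the normal directions. In general it is a nonlinear function of the normal coordinate.
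Let $Q$ be the orthogonal projection onto $V^\perp$ and let $\mathcal N:=Q(\overline{B(0,1)})$.

\begin{lemma}\label{lem:dual}
Let $S$ be convex and let $x_0$ be a typical regular point.
For $n\in\mathcal N$ put
\[
H_y(n):=\max\{\xi_y\cdot h\st h\in V,\ \norm{h+n}\le1\}.
\]
Then there are $\mathbf c\in\R^K$ with $\one\cdot\mathbf c\le\Phi(x_0)+2\theta$ and finitely valued Borel maps $T:\mathcal N\to[0,\infty)$ and $a:\mathcal N\to S$ such that
\[
H(n)+T(n)\big(\rho^0\odot a(n)-q^0\big)\le\mathbf c\qquad\text{for all }n\in\mathcal N.
\]
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the closure of the convex cone
\[
\{T(\rho^0\odot a-q^0)+b\st T\ge0,\ a\in S,\ b\in\R^K_+\}.
\]
Its dual cone $\mathcal T^*$ consists of those $\alpha\in\R^K_+$ such that $v(x_0)$ is optimal for $\alpha\odot\rho^0$. In particular, $\one\in\mathcal T^*$.
The map $H$ is bounded and Borel, so $G(\alpha):=\sup_n\alpha\cdot H(n)$ is continuous and positively homogeneous.
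For $\alpha\in\mathcal T^*$, the vector $\alpha\odot\rho^0$ and the maximizers defining $H(n)$ form a packet with center $-n$.
Hence
\begin{equation}\label{eq:envelope}
\sum_jG(\alpha^j)\le\Phi(x_0)\qquad\text{whenever }\alpha^j\in\mathcal T^*\text{ and }\sum_j\alpha^j=\one.
\end{equation}

Let $\mathcal C\subset\R^K\times\R$ be the convex cone generated by $(0,-1)$ and the points $(\alpha,G(\alpha))$ with $\alpha\in\mathcal T^*$ and $|\alpha|_1=1$.
These generators form a compact set whose convex hull misses the origin, so $\mathcal C$ is closed.
By \eqref{eq:envelope} it does not contain $(\one,\Phi(x_0)+\theta)$.
So there is $(\mathbf c',\tau)$ with
\[
\alpha\cdot\mathbf c'\ge\tau t\quad\text{for all }(\alpha,t)\in\mathcal C,\qquad\one\cdot\mathbf c'<\tau(\Phi(x_0)+\theta).
\]
Testing with $(0,-1)$ and $(\one,G(\one))$ shows that $\tau>0$, and we normalize $\tau=1$.
Then $\alpha\cdot(\mathbf c'-H(n))\ge0$ for all $\alpha\in\mathcal T^*$, which means that $\mathbf c'-H(n)\in\mathcal T$.

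The bounded set of these vectors is covered by finitely many cubes of half-width $\theta/K$ whose centers have the form $T(\rho^0\odot a-q^0)+b$.
We define $T(n)$ and $a(n)$ by the first cube which contains $\mathbf c'-H(n)$, and put $\mathbf c:=\mathbf c'+(\theta/K)\one$.
\end{proof}

For a map $v_\eps$ with values in $S$ we write
\[
G_\eps(x):=\sum_y\ \sup_{x'\in B(x,\eps)}\rho_y(x)\big(v_{\eps,y}(x')-v_y(x)\big).
\]
Since $v$ is a Bayes predictor, $G_\eps\ge0$ almost everywhere. If $v_\eps$ is a predictor, then $J_\eps(v_\eps)=\frac1\eps\int_MG_\eps\de\H^d$.

\begin{proposition}\label{prop:local}
Let $x_0\in\supp\rho$ be typical.
For small $\eps$ there are random, finitely valued Borel maps $v_\eps$ from a fixed neighborhood of $x_0$ in $\R^N$ to $S$ such that, for all small $r$,
\begin{equation}\label{eq:local}
\limsup_{\eps\to0}\frac1\eps\,\E\int_{B_r}G_\eps\de\H^d\le\J(B_r)+C\theta\,(\lambda+|DU|)(B_r).
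\end{equation}
Moreover, for $x\in M$ near $x_0$ and $x'\in B(x,\eps)$,
\begin{equation}\label{eq:rough}
\rho_y(x)\big(v_{\eps,y}(x')-v_y(x)\big)\le C\Delta^*(x)+C'\big(\eps+\chi_{\{\dist(\cdot,\Gamma)\le C\eps\}}(x)\big),
\end{equation}
where $\Gamma:=\emptyset$ if $x_0$ is diffuse.
\end{proposition}

\begin{proof}
We use local coordinates and put $\eps':=(1+\theta)\eps$.
Near $x_0$, every admissible attack on $x\in V$ has the form $x'=x+\eps'z$ with $\norm{z}\le1$.
In each case we choose a map $P:\R^N\to V$ and abbreviate $X:=X(Px')$, so that $|X-Px'|\le2\theta\eps$.
The bound \eqref{eq:rough} follows from \eqref{eq:crude} and the definition of $v_\eps$ in each case, so we only prove \eqref{eq:local}.
We write $E$ for various negligible functions. By \eqref{eq:sample} they contribute $o(\lambda(B_r))$.

\textbf{Case 1: Regular points.}
By \eqref{eq:T3}, the function $x\mapsto f_y(x)-\xi_y\cdot x$ has variation $o(r^d)$ in $B_r$.
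So Lemma~\ref{lem:linear} and \eqref{eq:transl} give
\begin{equation}\label{eq:affine}
\rho_y(x)\big(v_y(X)-v_y(x)\big)\le\xi_y\cdot(Px'-x)+2\theta\eps|\xi_y|+E^*(x).
\end{equation}
Note that $|\xi_y|\le C|\nabla U(x_0)|$.

In case (a), let $P$ be the projection of norm one and put $v_\eps(x'):=v(X)$.
Then $\xi_y\cdot(Px'-x)\le\eps'\norm{\xi_y}_{x_0}$, and summing \eqref{eq:affine} over $y$ gives \eqref{eq:local}.

If instead $Px'$ is a Borel choice of a $\norm{\cdot}$-nearest point of $V$, then $\norm{Px'-x}\le2\eps'$, and the same definition gives the density $2\Phi_0$.
This needs no assumption on the loss. It also settles case (b), where $\Phi_0=0$.

In cases (c) and (d), let $P:=\mathrm{Id}-Q$ and $n:=Qx'/\eps'=Qz$.
With $T$ and $a$ from Lemma~\ref{lem:dual}, and $T:=0$ outside $\mathcal N$, we define
\[
v_\eps(x'):=\big(1-\eps'T(n)\big)\,v(X)+\eps'T(n)\,a(n).
\]
For small $\eps$ this belongs to $S$ by convexity.
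By \eqref{eq:crude},
\[
\rho_y(x)\big(a_y(n)-v_y(X)\big)\le\rho^0_ya_y(n)-q^0_y+C'\big(|U(x)-U^0|+\Delta(x,X)\big).
\]
The last term is negligible after multiplication by $\eps$, because $x_0$ is a Lebesgue point of $U$.
Moreover, $\xi_y\cdot(Px'-x)=\eps'\xi_y\cdot Pz\le\eps'H_y(n)$.
Together with \eqref{eq:affine}, this gives
\begin{align*}
\rho_y(x)\big(v_{\eps,y}(x')-v_y(x)\big)
&\le\eps'\big[H_y(n)+T(n)(\rho^0_ya_y(n)-q^0_y)\big]+2\theta\eps|\xi_y|+E^*(x)\\
&\le\eps'\mathbf c_y+2\theta\eps|\xi_y|+E^*(x).
\end{align*}
Summing over $y$ gives \eqref{eq:local}.

\textbf{Case 2: Cantor points.}
By the Hahn--Banach theorem, $h\mapsto\nu\cdot h$ extends from $V$ to a linear functional $\bar\nu$ on $\R^N$ with norm $\norm{\nu}_{x_0}$.
Put $Pz:=z-Qz+(\bar\nu(z)-\nu\cdot z)\nu$.
This is a linear projection onto $V$ with
\begin{equation}\label{eq:HB}
|Pz|\le C\norm{z},\qquad|\nu\cdot Pz|\le\norm{\nu}_{x_0}\norm{z}.
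\end{equation}
We define $v_\eps(x'):=v(X)$.
The number $t:=\nu\cdot(X-x)$ satisfies $|t|\le\kappa\eps$, where $\kappa:=\norm{\nu}_{x_0}+C\theta$.

The derivatives of $f_y$ in directions orthogonal to $\nu$ have mass $o(\lambda(B_r))$ in $B_r$, by \eqref{eq:T3}.
By the directional translation estimate, the function $(x,x'')\mapsto|f_y(x'')-f_y(x+(\nu\cdot(x''-x))\nu)|$ is therefore negligible.
For fixed $x$, each $\nu\cdot(X_k-x)$ has an absolutely continuous law.
So Lemma~\ref{lem:linear} shows that, almost surely,
\[
\rho_y(x)\big(v_y(X)-v_y(x)\big)\le m_y(x)+E^*(x),\qquad m_y(x):=\esssup_{|t|\le\kappa\eps}\big(f_y(x+t\nu)-f_y(x)\big)_+.
\]
On a line parallel to $\nu$, the value $m_y(x)$ is at most the positive variation of $f_y$ on $[x,x+\kappa\eps\nu]$ plus its negative variation on $[x-\kappa\eps\nu,x]$, for almost every $x$.
By Fubini's theorem and \eqref{eq:T3},
\[
\limsup_{\eps\to0}\frac1\eps\int_{B_r}m_y\de x\le\kappa\,|\nu\cdot Df_y|(B_r)=\kappa\big(|\xi_y|+o(1)\big)\lambda(B_r).
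\]
Since $\norm{\xi_y}_{x_0}=|\xi_y|\,\norm{\nu}_{x_0}$, this gives \eqref{eq:local}.

\textbf{Case 3: Jump points.}
Let $P$ be the projection \eqref{eq:HB} associated with the normal $\nu$.
Since $\nabla\psi(x_0)=\nu$, we can choose $\kappa=\norm{\nu}_{x_0}+C\theta$ such that, near $x_0$,
\[
|\psi(Px')-\psi(x)|<\kappa\eps,\qquad|\psi(Px')-\psi(X)|<\kappa\eps.
\]
Let $a\in\Lambda$ attain $\beta(x_0)$ up to an error $\theta|U^+-U^-|$, and define
\[
v_\eps(x'):=\begin{cases}a&\text{if }|\psi(Px')|\le\kappa\eps,\\ v(X)&\text{otherwise.}\end{cases}
\]
In the first alternative, $|\psi(x)|<2\kappa\eps$.
In the second, $x$ and $X$ lie on the same side of $\Gamma$, so $\Delta(x,X)=|W(X)-W(x)|$. This is negligible by \eqref{eq:T4} and \eqref{eq:transl}.
By \eqref{eq:crude}, for almost every $x$,
\[
G_\eps(x)\le\sum_\pm\chi_{\{0<\pm\psi<2\kappa\eps\}}(x)\Big(\sum_y(\rho^\pm_ya_y-q^\pm_y)_++C'|W(x)|\Big)+E^*(x).
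\]
By the trace theorem and \eqref{eq:T4}, the left-hand side of \eqref{eq:local} is at most
\[
2\kappa\big(\beta(x_0)+\theta|U^+-U^-|\big)\H^{d-1}(\Gamma\cap B_r)+o(r^{d-1}).
\]
Together with Lemma~\ref{lem:Phi}(iii), this gives \eqref{eq:local}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limsup}]
Consider the closed Euclidean balls in $\R^N$ which are centered at typical points of $\supp\rho$, are small enough for Proposition~\ref{prop:local}, and whose boundaries are null sets for $\lambda$ and for $\H^{d-1}|_\Gamma$.
By the Vitali--Besicovitch theorem \cite[Theorem 2.19]{AFP}, there are finitely many disjoint balls of this kind such that the compact set $Z$ of points of $\supp\rho$ outside their interiors satisfies $|DU|(Z)\le\theta^{d+1}$.
In each of these balls we define $v_\eps$ by Proposition~\ref{prop:local}.
Elsewhere we put $v_\eps(x'):=v(X(x'))$.

We estimate $\frac1\eps\E\int_MG_\eps\de\H^d$ by splitting $\supp\rho$ into three parts.
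If $B(x,\eps)$ is contained in one of the balls, we use \eqref{eq:local}. This is allowed because the integrand there is non-negative.
If $B(x,\eps)$ misses all the balls, then $x\in Z$ and $G_\eps\le C\Delta^*$. By \eqref{eq:sample} and \eqref{eq:transl}, these points contribute at most $C\theta^{-d}|DU|(Z)\le C\theta$ in the limit.
The remaining points lie within distance $C\eps$ of one of the spheres.
By \eqref{eq:rough}, \eqref{eq:sample}, and \eqref{eq:transl}, their contribution is bounded in the limit by $C'$ times the mass of $\H^d+|DU|+\H^{d-1}|_\Gamma$ in any fixed closed neighborhood of that sphere. Hence it tends to zero.
Altogether,
\[
\limsup_{\eps\to0}\frac1\eps\,\E\int_MG_\eps\de\H^d\le\J(M)+C\theta.
\]

By \eqref{eq:rough}, the quantity $A_\eps:=\int_M\rho\cdot(v_\eps-v)_+\de\H^d$ satisfies $\E A_\eps\le C'\eps$.
We choose a realization for which $\frac1\eps\int_MG_\eps\de\H^d+\eps^{-1/2}A_\eps$ is at most its expectation.
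We then replace each of the finitely many values of $v_\eps$ by a point of $\Lambda$ below it. This increases neither $G_\eps$ nor $A_\eps$.
We obtain predictors with $\limsup J_\eps(v_\eps)\le\J(M)+C\theta$ and $A_\eps\to0$.
Since $\rho\cdot(v_\eps-v)\ge0$, we have $\int_M|\rho\odot(v_\eps-v)|_1\de\H^d\le2A_\eps$, and so $v_\eps\to v$.
A diagonal argument as $\theta\to0$ completes the proof.
\end{proof}

\section{Applications}\label{sec:appl}

We first compare adversarial training with gradient regularization.
We then return to the binary problem of \cite{BS}, and finally describe how the ambient norm enters the limit.

\subsection{Gradient regularization}

\begin{corollary}\label{cor:grad}
Let Assumption~\ref{as:data} and condition (a) hold, and suppose that $\H^{d-1}(J_\rho)=0$.
Then every Bayes predictor with $q\in BV$ satisfies
\[
J(v)=\sum_y\Big(\int_M\norm{\rho_y\tD v_y}_x+\int_{J_U}|q_y^+-q_y^-|\,\norm{\nu}_x\de\H^{d-1}\Big).
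\]
In particular, $J(v)=\sum_y\int_M\tilde\rho_y\norm{Dv_y}_x$ if $v\in BV(M;\R^K)$.
\end{corollary}

\begin{proof}
We have $\Phi=\Phi_0$, so only the jump term has to be computed.
At almost every point of $J_U$ we have $\rho^+=\rho^-=:p$, and Lemma~\ref{lem:Phi}(iii) gives $\sum_yq^\pm_y=L(p)$.
For $a\in\Lambda$ it follows that
\[
2\sum_\pm\sum_y(p_ya_y-q^\pm_y)_+=\sum_\pm|p\odot a-q^\pm|_1+2\big(p\cdot a-L(p)\big)\ge|q^+-q^-|_1,
\]
with equality for $a=a^-$. Thus $2\beta=|q^+-q^-|_1$.
\end{proof}

For open $M$, this is the extension to $BV$ of the penalty in \eqref{eq:GR}.
So for full-dimensional densities without jumps, adversarial training selects a Bayes predictor of least gradient penalty whenever this penalty can be finite. This holds for every norm and every loss allowed by Assumption~\ref{as:data}.
Example~\ref{ex:jump} shows that \eqref{eq:AT} and \eqref{eq:GR} can differ at first order if the densities jump.
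For low-dimensional data they can differ even if the densities are smooth, although \eqref{eq:GR} is free to optimize the normal derivatives.

\begin{proposition}\label{prop:gap}
Let $d\ge1$ and $N=2^d$. Equip $\R^N$ with the maximum norm, and let $\ell(u,y)=\frac12|u-y|^2$ for $u\in\R^d$ and $y\in\{\pm1\}^d$.
There is a distribution with smooth, compactly supported densities on a $d$-dimensional subspace for which
\[
\lim_{\eps\to0}\frac{R(\eps)-R(0)}{\eps}\le3,\qquad\liminf_{\eps\to0}\frac{R^{\mathrm{grad}}(\eps)-R(0)}{\eps}\ge\frac{\sqrt d}{2}.
\]
\end{proposition}

\begin{proof}
Index the coordinates of $\R^N$ by $s\in\{\pm1\}^d$, and let $\iota(t):=(s\cdot t)_s$ for $t\in\R^d$. Then $\norm{\iota(t)}=|t|_1$.
Choose $\delta\in(0,\frac12]$ with $(1-\delta)^d\ge\sqrt3/2$, and a smooth probability density $m$ supported in $[-\delta,\delta]^d$ with $\int|\nabla m|^2/m<\infty$.
Let $x=\iota(t)$ with $t\sim m$. Given $t$, let the $y_i\in\{\pm1\}$ be independent with means $t_i$.

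Projecting predictions onto $[-1,1]^d$ decreases every loss, so $R(\eps)$ is unchanged if we restrict them to this cube.
Then Assumption~\ref{as:data} and condition (d) hold.
The Bayes prediction at $\iota(t)$ is $t$, and $\norm{\nabla v_y}_x=|t-y|_\infty\le1+\delta$.
Theorem~\ref{thm:AT} and $\Phi\le2\Phi_0$ give the first bound.

Now let $u\in C^1(\R^N;\R^d)$ and $\bar u:=u\circ\iota$.
The conditional law of $y$ is at least $(1-\delta)^d$ times the uniform law.
By the symmetry of the uniform law and Khintchine's inequality with the constant $1/\sqrt3$, we have $\E[\,|p\cdot(u-y)|\mid t\,]\ge|p|/2$ for all $p\in\R^d$.
Since $\operatorname{div}\bar u=\sum_ss\cdot\partial_su$, it follows that
\[
\E\big[\norm{\nabla_x\ell(u(x),y)}_*\mid t\big]\ge\frac12\sum_s|\partial_su|\ge\frac{\operatorname{div}\bar u}{2\sqrt d}.
\]
After an integration by parts, the objective in \eqref{eq:GR} therefore exceeds $R(0)$ by at least
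\[
\frac12\int m|\bar u-t|^2\de t+\frac{\eps}{2\sqrt d}\Big(d-\int\nabla m\cdot(\bar u-t)\de t\Big)\ge\frac{\eps\sqrt d}{2}-\frac{\eps^2}{8d}\int\frac{|\nabla m|^2}{m}\de t.\qedhere
\]
\end{proof}

\subsection{Binary classification without a source condition}

We now adopt the setting of \cite{BS}.
Let $\Omega\subset\R^d$ be a bounded Lipschitz domain, and let $\rho_0,\rho_1\in BV(\Omega)\cap L^\infty(\Omega)$ be the class densities, with $\essinf_\Omega(\rho_0+\rho_1)>0$.
Classifiers are Borel sets $A\subset\Omega$, the loss is $|\chi_A(x)-y|$, and attacks range over the intersection of $\Omega$ with a Euclidean ball.
Let $J^\Omega_\eps(A)$ be the corresponding functional \eqref{eq:Jeps}.
On the reduced boundary $\partial^*A$, let $\rho_y^{\mathrm{in}}$ and $\rho_y^{\mathrm{out}}$ be the traces from inside and outside $A$.
By \cite[Theorem 2.3]{BS}, the nonlocal perimeter Gamma-converges to
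\[
\Per(A;\rho)=\int_{\partial^*A\cap\Omega}\min\big\{\rho_0^{\mathrm{in}}+\rho_1^{\mathrm{in}},\ \rho_0^{\mathrm{out}}+\rho_1^{\mathrm{out}},\ \rho_0^{\mathrm{out}}+\rho_1^{\mathrm{in}}\big\}\de\H^{d-1}.
\]

\begin{corollary}\label{cor:binary}
In this setting, sequences with bounded $J^\Omega_\eps$ are precompact in $L^1(\Omega)$, and $J^\Omega_\eps$ Gamma-converges in $L^1(\Omega)$ to
\[
J^\Omega(A):=\begin{dcases}2\int_{\partial^*A\cap\Omega}\min\{\rho_1^{\mathrm{in}},\rho_0^{\mathrm{out}}\}\de\H^{d-1}&\text{if $A$ is a Bayes classifier of finite perimeter},\\ \infty&\text{otherwise.}\end{dcases}
\]
\end{corollary}

\begin{proof}
Extend $\rho$ by zero to $M=\R^d$ and put $v=(\chi_A,1-\chi_A)$.
Since $\rho_0+\rho_1$ is bounded below on $\Omega$, our topology is that of $L^1(\Omega)$, and $q\in BV$ if and only if $A$ has finite perimeter.
The diffuse part of $J$ vanishes by Lemma~\ref{lem:Phi}(ii).
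On $\partial^*A\cap\Omega$, the two elements of $\Lambda$ give the values $\rho_1^{\mathrm{in}}$ and $\rho_0^{\mathrm{out}}$ in \eqref{eq:beta}.
Almost everywhere else on $J_U$ we have $\beta=0$, since either $v$ does not jump or one trace of $\rho$ vanishes.
Thus $J(v)=J^\Omega(A)$.

The limsup inequality follows from $J^\Omega_\eps\le J_\eps$.
The estimates in the proof of Theorem~\ref{thm:compact} hold for $J_\eps^\Omega$ on every compact subset of $\Omega$, with a constant independent of the subset. As $q$ is bounded, they give compactness in $L^1(\Omega)$ and $q\in BV(\Omega)$.
The proof of Theorem~\ref{thm:liminf} is local and applies at the typical points of $\Omega$, which carry all of $\J$.
\end{proof}

The corollary also holds with essential suprema, as in \cite{BS}. The two versions of $J^\Omega_\eps$ agree once $A$ is replaced by its set of points of density one.

For a Bayes classifier, $\rho_1^{\mathrm{in}}\ge\rho_0^{\mathrm{in}}$ and $\rho_0^{\mathrm{out}}\ge\rho_1^{\mathrm{out}}$.
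So the weight in $J^\Omega$ is twice the smaller trace of $\max\{\rho_0,\rho_1\}$, which does not depend on the orientation of the boundary.
Moreover, $J^\Omega\ge\Per(\cdot;\rho)$, with equality on Bayes classifiers if the densities have no jumps.
For such densities, the conclusion of \cite[Theorem 2.5]{BS} therefore holds as soon as some Bayes classifier has finite perimeter.
For discontinuous densities it can fail.

\begin{example}
Let $\Omega=(0,3)$, and let $19(\rho_0,\rho_1)$ equal $(0,4)$ on $(0,1)$, $(5,5)$ on $(1,2)$, and $(3,2)$ on $(2,3)$.
The Bayes classifiers are the sets with $(0,1)\subset A\subset(0,2)$.
A boundary point in $(1,2)$ costs $\frac{10}{19}$ for both functionals. For the two Bayes classifiers without such points,
\[
\Per((0,1);\rho)=\tfrac4{19}<\tfrac5{19}=\Per((0,2);\rho),\qquad J^\Omega((0,1))=\tfrac8{19}>\tfrac6{19}=J^\Omega((0,2)).
\]
Hence solutions of adversarial training converge to $(0,2)$, while the unique Bayes classifier of least perimeter is $(0,1)$.
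\end{example}

\subsection{Dependence on the ambient norm}

The penalty $\Phi_0$ depends only on the restriction of the norm to the tangent spaces. In general this is false for $\Phi$.

Consider randomized classifiers, that is, $v=\one-u$ with $u$ taking values in the probability simplex. This loss satisfies condition (c).
The vector $v(x)$ is optimal for $p$ if and only if $p_y=|p|_\infty$ whenever $u_y(x)>0$, and $\nabla u_y=0$ almost everywhere on $\{u_y=0\}$.
For the maximum norm, a set lies in a closed unit ball if and only if its diameter is at most two.
So \eqref{eq:Phi} takes the following form.

\begin{corollary}
Under Assumption~\ref{as:data}, the bulk density for randomized classifiers and the maximum norm is
\[
\Phi=|\rho|_\infty\max\Big\{\sum_y\nabla u_y\cdot h_y\st h_y\in T_xM,\ \norm{h_y-h_{y'}}\le2\text{ for all }y,y'\Big\}.
\]
\end{corollary}

Up to the factor two and the choice of norm, this constraint is the one in the paired calibrations of Lawlor and Morgan \cite{LM} and in the convex relaxation of minimal partitions of Chambolle, Cremers, and Pock \cite{CCP}.

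Finally, the effect in Example~\ref{ex:plane} occurs for every non-Euclidean norm in dimension at least three.
We use the theorem of Klee and Garkavi \cite{Kle,Gar}; see also \cite{MP}.
It states that every three-point subset of a finite-dimensional normed space has a Chebyshev center in its convex hull if and only if the norm comes from an inner product or the dimension is at most two.
A Chebyshev center is the center of a smallest enclosing ball.

\begin{corollary}
Let $N\ge3$, and suppose that $\norm{\cdot}$ does not come from an inner product.
Then there are smooth densities for three classes on a plane such that, for the cross-entropy loss and its Bayes predictor,
\[
\lim_{\eps\to0}\frac{R(\eps)-R(0)}{\eps}>\int_M\Phi_0\de\H^2.
\]
\end{corollary}

\begin{proof}
Take points $h_1,h_2,h_3$ with no Chebyshev center in their convex hull.
After a translation and a dilation, they lie in a linear plane $M$ and their smallest enclosing ball has radius one.
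The smallest radius $r$ of an enclosing ball centered in $M$ exceeds one. Otherwise the two-dimensional case of the theorem would give a Chebyshev center in the convex hull.
By duality there are $\xi_y\in M$ with
\[
\sum_y\xi_y=0,\qquad\sum_y\norm{\xi_y}_x=1,\qquad\sum_y\xi_y\cdot h_y=r.
\]
Let $\rho_y(x):=m(x)(\frac13-\xi_y\cdot x)$, where $m$ is a smooth probability density supported near the origin.
We are in the noisy case, and the Bayes predictor $v_y=-\log(\frac13-\xi_y\cdot x)$ satisfies $\rho_y\nabla v_y=m\xi_y$.
Thus $\Phi_0=m$ and $\Phi\ge rm$, and Theorem~\ref{thm:AT} gives the claim.
\end{proof}

\end{document}
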